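# Symmetric Learning in Zero-Sum Matrix Games with Õ(ε⁻²) Convergent Parameters and No Realizability Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multi-agent learning with function approximation usually assume that the features fit the game, or they settle for an equilibrium within the policy class. We show that large action spaces require neither concession. For zero-sum games with $n$ actions and costs in $[-1,1]$, we use log-linear policies with $\mathrm{polylog}(n/\epsilon)/\epsilon^2$ random features, drawn independently of the game. We give a symmetric, independent, time-invariant update in which each player observes only its exact vector of expected costs. For every game, with high probability over a fixed random bias, the parameters converge geometrically, and the last iterate is an $\epsilon$-Nash equilibrium of the *unrestricted* game after $\tilde O(1/\epsilon)$ rounds.

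The dimension is optimal among game-independent log-linear classes, up to logarithms. The update is a natural gradient step on a likelihood. Methods that see only policy gradients of the cost need $\tilde\Omega(n/d)$ rounds with $d$ game-independent features. The result extends to monotone games that are polymatrix or Euclidean-smooth, and to finite-horizon zero-sum Markov games with separate parameters at each state. The saving is in parameters: each round still reads all $n$ costs.

## 1 Introduction

In a game with very many actions, a learner keeps a short parameter vector in place of its policy. Pattathil, Zhang and Ozdaglar [1] argued that convergence should then be required of the parameters themselves, and that all players should follow the same rule. They proved last-iterate parameter convergence for a symmetric optimistic natural policy gradient (NPG) method.

Their result on function approximation needs a feature matrix of the form $[M\mid 0]$, so all but $d$ actions receive equal probability. The limit is an equilibrium within that class, and an unrestricted opponent may exploit it badly. The restriction makes the policy class convex. A general log-linear class is not convex, and the minimax theorem can fail on it. More general function approximation was left open.

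We ask the underlying question. *If the features carry no information about the game, how many parameters do symmetric learners need in order to converge to an approximate equilibrium of the full game?* For matrix games and log-linear policies, the answer is $\min\{n,\epsilon^{-2}\}$ up to logarithmic factors.

**Contributions.** All upper bounds assume exact feedback and exact arithmetic. They hold with high probability for each fixed game.

1. For bounded zero-sum matrix games, $\tilde O(\epsilon^{-2})$ random features give geometric parameter convergence and an $\epsilon$-Nash equilibrium in $\tilde O(1/\epsilon)$ rounds (Theorem 1). Up to logarithms, this is the rate that [1] obtains with $n$ parameters.
2. Every game-independent log-linear class needs dimension $\Omega(\min\{n,\epsilon^{-2}\})$ (Theorem 2). Methods based on policy gradients of the cost cannot match Theorem 1 (Lemma 1).
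3. The guarantee extends to $N$-player monotone games, under a smoothness condition that covers the one in [1] after rescaling (Theorem 3). With $\tilde O(N^3\epsilon^{-3})$ features, all initializations lead to the same limit (Corollary 1).
4. It also extends, state by state, to finite-horizon zero-sum Markov games (Theorem 4). The dependence on the number of states cannot be removed, even for linear costs of logarithmic dimension (Proposition 1).

### 1.1 Related work

**Function approximation in games.** Tabular last-iterate rates for entropy-regularized games are due to Cen, Wei and Chi [2]. Results with linear features depend on approximation errors and concentrability [3], on linear marginal value functions [4], or on Bellman completeness [5]. Results for hidden convex games assume well-conditioned Jacobians [6] or sufficiently wide networks [7]. Our condition on the features does not involve the game.

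**Sparse equilibria.** Zero-sum games have $\epsilon$-equilibria supported on $O(\epsilon^{-2}\log n)$ actions [8, 9], and a few linear measurements determine a sparse nonnegative vector [10]. The *existence* of a small universal log-linear class follows from these facts. The closest algorithm is that of Grigoriadis and Khachiyan [11]. It finds a sparse approximate equilibrium in $\tilde O(\epsilon^{-2})$ rounds, but it draws fresh samples and its support grows as it runs. To our knowledge, geometric parameter convergence in a fixed class of this size is new. Our guarantee concerns self-play: sublinear regret against an adaptive adversary needs roughly $\sqrt n$ bits of memory [12]. We do not claim an optimal number of rounds, since centralized methods without a memory limit need only $\tilde O(\epsilon^{-2/3})$ queries [13].

**Ideas that we use.** Fitting a policy to averaged responses is the principle of fictitious self-play [14]. Playing averages to obtain last-iterate guarantees appears in [15]. Our Lyapunov function is an optimistic version of the regularized gap used for perturbed best responses and generalized Frank–Wolfe methods [16, 17]. The random bias comes from isolation and perturbed-leader arguments [18, 19], and our covering argument is Maurey's sampling method. Compressed sensing was applied to large label spaces in [20]. The new ingredients are an isolation bound that is uniform over slowly moving opponents, and a Lipschitz bound on the *error* of a log-linear fit.

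**Notation.** $\Delta$ is the simplex in $\mathbb R^n$, $\mathcal H$ is entropy, and $\|\cdot\|$ is the Euclidean norm. For $S\subseteq[n]$, $v_S$ is the restriction of $v$ to $S$, and $v(S)=\sum_{a\in S}v_a$. The Hellinger distance is defined by $\mathsf D(p,p')^2=\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2$. Its square is jointly convex, and
$$\|p-p'\|_1\le 2\mathsf D(p,p'),\qquad \mathsf D(p,p')^2\le \mathrm{KL}(p\|p').$$
For policy profiles, $\mathrm{KL}$ and $\mathsf D^2$ are summed over players. The letters $c,C$ denote absolute constants, and $\tilde O,\tilde\Omega$ hide logarithmic factors. We have not optimized constants or powers of logarithms.

## 2 Motivation & Background

**Zero-sum matrix games.** Given $Q\in[-1,1]^{n\times n}$ with $n\ge2$, player 1 chooses $g\in\Delta$ to minimize $g^\top Qh$, and player 2 chooses $h\in\Delta$ to maximize it. A profile is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if no player gains more than $\epsilon$ by deviating to *any* policy in $\Delta$. After playing $(g,h)$, the players observe $Qh$ and $-Q^\top g$, respectively, and nothing else.

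**Policy parameterization.** A feature matrix $\Phi=[\phi_1,\dots,\phi_n]\in\mathbb R^{d\times n}$ defines the policies
$$g_\theta(a)\propto\exp(\phi_a\cdot\theta),\qquad\theta\in\mathbb R^d .$$

**Natural PG & an information pitfall.** For a cost vector $q$, the policy gradient $\nabla_\theta\langle q,g_\theta\rangle$ consists of $d$ linear measurements of $q$. Fisher preconditioning, entropy regularization and optimism add no information about $q$. This is too little even when the opponent has a single action.

**Lemma 1.** *For $n\ge4$ there is a distribution over $q\in[-1,1]^n$ with the following property. Suppose a possibly randomized learner makes $M\ge1$ adaptive linear measurements of $q$ and outputs $g\in\Delta$. Then*
$$\Pr\big[\langle q,g\rangle-\min_aq_a<1/8\big]\le17\sqrt{M\log n/n}.$$

Thus NPG with $d$ game-independent features needs $\Omega(n/(d\log n))$ rounds to succeed with probability $1/2$. A faster method must process the cost vector nonlinearly before compressing it.

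## 3 Warm-up: Optimistic NPG without Stored Logits

Each player $i$ fixes a bias $\xi_i\in\mathbb R^n$. Its soft response to a cost vector $q$ is
$$B_i(q)=\mathrm{softmax}\big((\sigma\xi_i-q)/\tau\big).$$
Dropping the player index, start from $u_0=b_0=B(0)$ and iterate
$$\bar u_{t+1}=(1-\eta)u_t+\eta b_t,\qquad b_{t+1}=B(q_{t+1}),\qquad u_{t+1}=(1-\eta)u_t+\eta b_{t+1}.\tag{1}$$
For now, $q_{t+1}$ is the cost vector observed when both players play their $\bar u_{t+1}$.

**Remark (connection to [1]).** Put $\vartheta_t=(\sigma\xi_1-Qu_{2,t})/\tau$, and define $\bar\vartheta_t$ from $\bar u_{2,t}$ in the same way. Then $b_{1,t}=\mathrm{softmax}(\bar\vartheta_t)$ for $t\ge1$, and
$$\bar\vartheta_{t+1}=(1-\eta)\vartheta_t-\tfrac\eta\tau(Qb_{2,t}-\sigma\xi_1),\qquad 
\vartheta_{t+1}=(1-\eta)\vartheta_t-\tfrac\eta\tau(Qb_{2,t+1}-\sigma\xi_1).$$
This is the optimistic NPG of [1] with stepsize $\eta/\tau$ and biased costs. Each player's logits are a function of the opponent's policy, so the player need not store them.

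It remains to store $u_t$. We draw the entries of the biases once, as independent exponential variables of mean one, and take $\tau$ smaller than $\sigma$ by a logarithmic factor. Then $u_t$ stays almost supported on $\tilde O(\sigma^{-2})$ actions, even if every exact equilibrium has full support. Those actions depend on the game and change over time. The next section shows that one fixed log-linear class can track them.

## 4 Matrix Games with Function Approximation

We require the robust null space property from compressed sensing [21].

**Assumption 1 (features of order $k\le n$).** $\|\phi_a\|\le1$ for all $a$, and for all $v\in\mathbb R^n$ and $|S|\le k$,
$$\|v_S\|_1\le\tfrac12\|v_{S^c}\|_1+3\sqrt k\,\|\Phi v\|.$$

**Lemma 2.** *If $d\ge C(k\log n+\log(1/\delta))$, a matrix with independent uniform entries $\pm1/\sqrt d$ satisfies Assumption 1 with probability at least $1-\delta$. The identity matrix satisfies it for every $k$.*

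### 4.1 Fitting nearly sparse policies

For $\lambda>0$, define
$$\mu(\theta)=\Phi g_\theta+\lambda\theta,\qquad P(u)=g_{\mu^{-1}(\Phi u)}.$$
The map $\mu$ is the gradient of a smooth $\lambda$-strongly convex function. Hence it is a diffeomorphism of $\mathbb R^d$ with a $(1/\lambda)$-Lipschitz inverse. The parameter of $P(u)$ minimizes $\mathrm{KL}(u\|g_\theta)+\frac\lambda2\|\theta\|^2$.

Call $u\in\Delta$ *concentrated on $S$* if its entries are positive and $u(S^c)\le\lambda$.

**Lemma 3.** *Let Assumption 1 hold, let $\lambda\le1/e$, and put $\kappa=5600\,k\sqrt\lambda\log(n/\lambda)$. If $u,u'$ are concentrated on a common set of size at most $k$, then*
$$\|\mu^{-1}(\Phi u)\|\le15\sqrt k\log(n/\lambda),\qquad\|P(u)-u\|_1\le\kappa,$$
$$\big\|(P(u)-u)-(P(u')-u')\big\|_1\le\kappa\,\mathsf D(u,u').\tag{2}$$

A small fitting error alone would give convergence only to a neighborhood. Inequality (2) is what makes the parameters converge to a point.

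### 4.2 Algorithm and guarantees

For $N$ players (here $N=2$) and $\epsilon,\delta\in(0,1]$, set
$$\ell=\log\frac{100Nn}{\epsilon\delta},\quad\sigma=\frac\epsilon{8\ell},\quad\tau=\frac\sigma{21\ell},\quad\eta=\frac\tau{40N},\quad\lambda=e^{-20\ell},\quad T=\Big\lceil\frac{216\ell}\eta\Big\rceil.\tag{3}$$

> **Algorithm 1** (run by every player)
>
> Draw the bias $\xi$. Set $y_0=\Phi B(0)$ and $\theta_0=\mu^{-1}(y_0)$. For $t=0,1,\dots$:
>
> 1. Set $\bar\theta_{t+1}=\mu^{-1}\big((1-\eta)\mu(\theta_t)+\eta y_t\big)$.
> 2. Play $g_{\bar\theta_{t+1}}$, observe $q_{t+1}$, and set $y_{t+1}=\Phi B(q_{t+1})$.
> 3. Set $\theta_{t+1}=\mu^{-1}\big((1-\eta)\mu(\theta_t)+\eta y_{t+1}\big)$.

A player carries only $(\theta_t,y_t)\in\mathbb R^{2d}$ between rounds. The bias is read-only, like one more feature. Each evaluation of $\mu^{-1}$ is a strongly convex problem in $d$ variables.

The Jacobian of $\mu$ is $\mathcal I(\theta)+\lambda I$, where $\mathcal I$ is the Fisher matrix. Steps 1 and 3 are therefore Euler steps, in the coordinates $\mu$, of the damped natural gradient flow
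$$\dot\theta=-(\mathcal I(\theta)+\lambda I)^{-1}\nabla_\theta\Big[\mathrm{KL}(b\|g_\theta)+\tfrac\lambda2\|\theta\|^2\Big],$$
where $b$ is the latest soft response.

**Theorem 1.** *Let $\Phi$ satisfy Assumption 1 with $k\ge\min\{n,C\ell^6/\epsilon^2\}$, and let both players run Algorithm 1. For each $Q\in[-1,1]^{n\times n}$, the following hold with probability at least $1-\delta$ over the biases.*

1. *Each player has a limit $\theta^\star$ such that, for all $t\ge1$,*
$$\max\{\|\theta_t-\theta^\star\|,\|\bar\theta_t-\theta^\star\|\}\le e^{-\eta(t-T)/8}.$$
2. *The limit policies form an $\epsilon$-NE. So do the policies played in every round $t\ge T$, where $T=O(\ell^3/\epsilon)$.*
3. *All $\theta_t$ and $\bar\theta_t$ have norm at most $315\ell\sqrt k$.*

By Lemma 2, $d=O(\ell^7/\epsilon^2)$ features suffice. The dependence on $\epsilon$ is necessary even to represent an equilibrium.

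**Theorem 2.** *For all $n$ and $\epsilon$, there is a distribution over $Q\in[-1,1]^{n\times n}$ with the following property. For every $\Phi$ with $1\le d\le c\min\{n,\epsilon^{-2}\}$, with probability at least $0.99$, no $\epsilon$-NE has a first component of the form $g_\theta$.*

## 5 Multi-player Monotone Games

**Monotone games.** Let $N\ge2$ players have differentiable costs $f_i$ on $\Delta^N$. At the profile $z$, player $i$ observes $F_i(z)=\nabla_{z_i}f_i(z)$. Write $F=(F_1,\dots,F_N)$.

**Assumption 2.** For all $z,z'\in\Delta^N$, we have $\langle F(z)-F(z'),z-z'\rangle\ge0$ and $\|F(z)\|_\infty\le N$. Moreover, there is a matrix $A\in[-1,1]^{Nn\times Nn}$ such that
$$\|F(z)-F(z')\|_\infty\le\|A(z-z')\|_\infty+\|z-z'\|.\tag{4}$$

The players need not know $A$. Zero-sum matrix games, and monotone polymatrix games with entries in $[-1,1]$, satisfy the assumption with $F(z)=Az$. The Euclidean-Lipschitz monotone games of [1] satisfy it with $A=0$ after rescaling the costs.

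**Theorem 3.** *Let $\Phi$ satisfy Assumption 1 with $k\ge\min\{n,CN^2\ell^6/\epsilon^2\}$. For each game satisfying Assumption 2, the three conclusions of Theorem 1 hold with probability at least $1-\delta$, now with $T=O(N\ell^3/\epsilon)$.*

The proof has three steps. The bias keeps the sequences (1) nearly sparse at all times. On such sequences, Lemma 3 makes $F\circ P$ monotone up to an error that the entropy absorbs. A Lyapunov function then decays geometrically.

With more features, the prescribed initialization is unnecessary.

**Corollary 1.** *In Theorem 3, suppose $k\ge\min\{n,CN^3\ell^9/\epsilon^3\}$. Then, with probability at least $1-\delta$, the parameters converge geometrically to the same limit for every choice of the initial vectors $\theta_0$. The limit policies form an $\epsilon$-NE.*

## 6 Markov Games

**Model.** Consider a two-player zero-sum Markov game with horizon $H$, a finite state space $\mathcal S$, $n$ actions per player, and stage costs in $[0,1]$. For a Markov policy pair $\pi=(g,h)$, let $Q_j^\pi(s)\in[0,H]^{n\times n}$ be its action-value matrix at step $j$ and state $s$. The pair is an $\epsilon$-NE if no unilateral deviation gains more than $\epsilon$ from any step and state.

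**Policy parameterization and update.** Each player runs one copy of Algorithm 1 for every $(j,s)$, with independent biases. The copies use (3) with accuracy $\epsilon/H^2$ and failure probability $\delta/(H|\mathcal S|)$. When $\pi$ is played, the two copies at $(j,s)$ observe the exact on-policy vectors
$$Q_j^\pi(s)\,h_j(\cdot|s)/H\qquad\text{and}\qquad-Q_j^\pi(s)^\top g_j(\cdot|s)/H .$$
All copies update in every round with the same stepsize.

### 6.1 Convergence guarantees

**Theorem 4.** *Let $\Phi$ satisfy Assumption 1 with $k\ge\min\{n,CH^4\ell^6/\epsilon^2\}$. For each such Markov game, with probability at least $1-\delta$, the parameters of every copy are within $e^{-\eta(t-HT)/8}$ of a limit for all $t\ge1$. The limit pair is an $\epsilon$-NE. So is the pair played in every round $t\ge HT=\tilde O(H^3/\epsilon)$.*

Each player thus needs $\tilde O(|\mathcal S|H^5/\epsilon^2)$ parameters. The factor $|\mathcal S|$ cannot be compressed in the same way.

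**Proposition 1.** *For every $n\ge2$ there is a family of one-step games with $n$ states, two actions for player 1 and $n$ actions for player 2, with the following properties.*

1. *The costs are $\varphi(s,a,b)\cdot w\in[0,1]$ for a common map $\varphi$ of dimension $O(\log n)$. Only $w$ varies within the family.*
2. *If a class $g_\theta(a|s)\propto\exp(\phi(s,a)\cdot\theta)$ contains player 1's part of a $\frac1{12}$-NE of every game in the family, then its dimension is at least $cn$.*

For a single agent with such costs, the features $\phi=\varphi$ would suffice.

## 7 Concluding Remarks

In matrix games, symmetric learners can converge in their parameters to an approximate equilibrium of the full game, using a nonconvex policy class that is unrelated to the payoffs. Up to logarithms, the required dimension depends only on the accuracy. Our analysis uses exact cost vectors and exact solutions of the fitting problems. Sampled feedback, stationary policies in discounted games, and the optimal power of $\log n$ remain open.

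## Appendix A: Missing Proofs in §2

### Proof of Lemma 1

We use a change of measure that is standard in adaptive sensing [22]. Let $J$ be uniform on $[n]$, let $Z\sim N(0,I)$ be independent of $J$, and put
$$q=\varsigma Z-e_J/2,\qquad \varsigma^2=1/(1024\log n).$$
The event $\mathcal E=\{\|\varsigma Z\|_\infty\le1/16\}$ has probability at least $1-2/n\ge1/2$. The distribution in the lemma is the law of $q$ given $\mathcal E$. On $\mathcal E$,
$$\langle q,g\rangle-q_J\ge\tfrac12(1-g_J)-\tfrac18,$$
so success requires $g_J>1/2$.

We bound the unconditional probability that $g_J>1/2$, extending the learner arbitrarily to all inputs. Fix its randomness and assume $M\le n$, since otherwise the bound is trivial. By Gram–Schmidt, we may take its measurement vectors $v_1,\dots,v_M$ to be orthonormal.

Let $\mathbb P_a$ be the law of the transcript given $J=a$, and let $\mathbb P_0$ be its law when $q=\varsigma Z$. Given the past, answer $r$ is Gaussian with variance $\varsigma^2$. Its mean is $-v_r(a)/2$ under $\mathbb P_a$ and $0$ under $\mathbb P_0$. The chain rule gives
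$$\frac1n\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\frac{M}{8\varsigma^2n}.$$
Also $\sum_a\mathbb P_0(g_a>1/2)\le1$. By the Pinsker and Jensen inequalities,
$$\Pr(g_J>1/2)\le1/n+8\sqrt{M\log n/n}.$$
Conditioning on $\mathcal E$ at most doubles this, and $2/n\le\sqrt{\log n/n}$. ∎

## Appendix B: Missing Proofs in §4

Theorem 1 is Theorem 3 for $N=2$ and $F(g,h)=(Qh,-Q^\top g)$. It is proved in Appendix C.

### B.1 Proof of Lemma 2

The claim about the identity follows from Cauchy–Schwarz. For random signs we use the restricted isometry theorem [21, Theorem 9.2]. Under the stated bound on $d$, with probability at least $1-\delta$,
$$\tfrac34\|x\|^2\le\|\Phi x\|^2\le\tfrac54\|x\|^2\quad\text{for all $2k$-sparse }x.$$
By polarization, $|\langle\Phi x,\Phi x'\rangle|\le\frac14\|x\|\|x'\|$ for disjointly supported $k$-sparse vectors.

Split the coordinates of $v$ into blocks $S_0,S_1,\dots$ of size $k$, in decreasing order of magnitude. It suffices to treat $S=S_0$. Since $\sum_{r\ge1}\|v_{S_r}\|\le\|v\|_1/\sqrt k$, expanding $\|\Phi v_S\|^2=\langle\Phi v_S,\Phi v-\sum_{r\ge1}\Phi v_{S_r}\rangle$ gives
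$$\tfrac34\|v_S\|\le\sqrt{5/4}\,\|\Phi v\|+\|v\|_1/(4\sqrt k).$$
Using $\|v_S\|_1\le\sqrt k\|v_S\|$ and rearranging, we get $\|v_S\|_1\le\frac12\|v_{S^c}\|_1+\sqrt{5k}\,\|\Phi v\|$. ∎

### B.2 Proof of Lemma 3

Let $S$ be the common set. Put $\omega=\log(n/\lambda)\ge1$ and $K=200k\omega$, so that $\kappa=28K\sqrt\lambda$. Write $\theta=\mu^{-1}(\Phi u)$, $g=g_\theta$ and $e=g-u$. Then $\Phi e=-\lambda\theta$.

**Size of the error.** Since $g\ge0$ and $\sum_ae_a=0$,
$$\|e_{S^c}\|_1\le e(S^c)+2u(S^c)\le\|e_S\|_1+2\lambda.$$
Assumption 1 then gives $\|e_S\|_1\le2\lambda+6\sqrt k\lambda\|\theta\|$. Hence
$$\|e\|_1\le\lambda\big(6+12\sqrt k\|\theta\|\big).\tag{5}$$

Next we bound $\theta$. Using $e_a\le g_a$ and $x\log(1/x)\le x\omega+\lambda/n$,
$$\lambda\|\theta\|^2=-\langle\Phi^\top\theta,e\rangle=\sum_ae_a\log\frac1{g_a}\le\sum_{a:\,e_a>0}e_a\log\frac1{e_a}\le\omega\|e\|_1+\lambda .$$
With (5), this yields $\|\theta\|\le12\sqrt k\omega+\sqrt{6\omega+1}\le15\sqrt k\omega$. Substituting back gives $\|e\|_1\le K\lambda\le\kappa$.

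**Derivative of the error.** Move $u$ in a direction $w$ with $\sum_aw_a=0$ and $\sum_aw_a^2/u_a=1$, and denote derivatives by dots. Put $\psi_a=(\phi_a-\Phi g)\cdot\dot\theta$. Then
$$\dot g_a=g_a\psi_a,\qquad|\psi_a|\le2\|\dot\theta\|,\qquad\Phi\dot g+\lambda\dot\theta=\Phi w.$$
Pairing the last identity with $\dot\theta$ gives
$$E^2:=\sum_ag_a\psi_a^2+\lambda\|\dot\theta\|^2=\langle w,\psi\rangle .$$

Let $J=\{a:g_a<u_a/2\}$. Then $u(J)\le2\|e\|_1\le2K\lambda$. Applying Cauchy–Schwarz separately on $J^c$ and on $J$,
$$E^2\le\sqrt2E+2\sqrt{u(J)}\,\|\dot\theta\|\le(\sqrt2+2\sqrt{2K})E .$$
Since $K\ge200$, we get $E\le3\sqrt K$.

Now $\dot e=\dot g-w$ and $g(S^c)\le(K+1)\lambda$, so
$$\|\Phi\dot e\|=\lambda\|\dot\theta\|\le3\sqrt{K\lambda},\qquad\|\dot e_{S^c}\|_1\le\sqrt{g(S^c)}\,E+\sqrt{u(S^c)}\le4K\sqrt\lambda .$$
By Assumption 1, $\|\dot e\|_1\le6K\sqrt\lambda+9\sqrt{kK\lambda}\le7K\sqrt\lambda$.

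**Integration.** Every $u^x=(1-x)u+xu'$ with $x\in(0,1)$ is concentrated on $S$, and
$$\sum_a\frac{(u'_a-u_a)^2}{u^x_a}\le\frac{2\,\mathsf D(u,u')^2}{\min\{x,1-x\}}.$$
The square root of the right side integrates over $(0,1)$ to $4\mathsf D(u,u')$. Multiplying by $7K\sqrt\lambda$ proves (2). ∎

### B.3 Proof of Theorem 2

Take $c=1/12800$, and let $m$ be the largest power of two that is at most $\min\{n/2,1/(64\epsilon^2)\}$. The hypothesis gives $1\le d\le m/100$.

Let $U$ be an $m\times m$ Hadamard matrix, and draw $\chi$ uniformly from $\{\pm1\}^m$. Label $2m$ actions of each player by the pairs $(a,\pm1)$ with $a\in[m]$. Give all remaining actions the label $(1,0)$. Set
$$Q_{(a,\alpha),(b,\beta)}=\tfrac\beta2\big(\alpha U_{ba}-(U\chi)_b/m\big)\in[-1,1].$$
For $g\in\Delta$, let $x_a=g(a,1)-g(a,-1)$. Then
$$\max_hg^\top Qh=\tfrac12\|U(x-\chi/m)\|_\infty .$$
Since $x=\chi/m$ is attainable, the game has value $0$.

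If $g$ is part of an $\epsilon$-NE, this maximum is at most $2\epsilon$. Since $U/\sqrt m$ is orthogonal, it follows that $\|x-\chi/m\|\le4\epsilon$. Therefore $x_a\chi_a\le0$ for at most $16\epsilon^2m^2\le m/4$ indices.

For $g=g_\theta$, we have $x_a>0$ exactly when $(\phi_{(a,1)}-\phi_{(a,-1)})\cdot\theta>0$. By Sauer's lemma, at most $(em/d)^d\le(100e)^{m/100}$ such patterns occur as $\theta$ varies. By Hoeffding's inequality, a fixed pattern disagrees with $\chi$ in at most $m/4$ places with probability at most $e^{-m/8}$. The union bound is at most $e^{-m/16}$, which is below $0.01$ because $m\ge100$. ∎

## Appendix C: Missing Proofs in §5

Put $W=\lceil21\ell/\eta\rceil$. Since $e^\ell\ge100Nn/\epsilon\ge400$ and $k\le n$, the choices (3) give
$$\eta\ge e^{-3\ell},\qquad\kappa\le588\,\ell e^{-9\ell}\le\eta^2,\qquad T\le e^{5\ell},\qquad(2Nn+1)(W+1)<e^{5\ell}.$$
Condition (4) implies $\|F(z)-F(z')\|_\infty\le2\|z-z'\|_1$. We apply $B$ and $P$ to profiles player by player.

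For $q=(q_1,\dots,q_N)$, define the near-best actions of player $i$ by
$$S_i(q)=\big\{a:\ \sigma\xi_{i,a}-q_{i,a}\ge\max_{a'}(\sigma\xi_{i,a'}-q_{i,a'})-\sigma\big\}.$$
The response $B_i(q_i)$ puts mass at most $ne^{-\sigma/\tau}\le\lambda/2$ outside $S_i(q)$.

### C.1 Uniform isolation

Call a sequence of profiles $(w_r)$ *slow* if $\|w_r-w_{r-1}\|_1\le4N\eta$ for all $r$.

**Lemma 4.** *Fix at most $W+1$ operators $F^0,F^1,\dots$, each satisfying (4) with its own matrix $A^r$. Let $k_0=CN^2\ell^6/\epsilon^2$. Outside an event of probability $e^{-10\ell}$, the following holds whenever all bias entries are at most $\ell$. For every slow sequence $(w_r)$, every $(q_r)$ with $\|q_r-F^r(w_r)\|_\infty\le\sigma$, and every player $i$,*
$$\Big|\bigcup_rS_i(q_r)\Big|\le k_0 .$$

*Proof.* **A finite cover.** A slow sequence satisfies
$$\|w_0\|_1+\sum_r\|w_r-w_{r-1}\|_1\le\Gamma:=90N\ell.$$
It is therefore a convex combination of the step sequences $r\mapsto\pm\Gamma e_j\mathbf 1\{r\ge r_0\}$. There are fewer than $e^{5\ell}$ of these.

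Draw $m=\lceil640\Gamma^2\ell/\sigma^2\rceil$ independent step sequences from this combination, and let $\hat w$ be their average. By Hoeffding's inequality, each coordinate of $A^r(\hat w_r-w_r)$ exceeds $\sigma/4$ in absolute value with probability at most $2e^{-5\ell}$. Also $\mathbb E\|\hat w_r-w_r\|\le\Gamma/\sqrt m\le\sigma/8$. By McDiarmid's inequality, this norm exceeds $\sigma/4$ with probability at most $e^{-5\ell}$.

These probabilities sum to less than one, so some outcome satisfies
$$\|A^r(\hat w_r-w_r)\|_\infty+\|\hat w_r-w_r\|\le\sigma/2\quad\text{for all }r .$$

There are at most $e^{5\ell m}$ possible averages. For each average that approximates some slow sequence in this sense, fix one such sequence $w'$ and record $p_r=F^r(w'_r)$. The resulting list does not depend on the biases. By (4) and the triangle inequality, every $(q_r)$ in the lemma is within $2\sigma$, entrywise, of a listed $(p_r)$.

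**Reduction to one threshold vector.** Fix a player and drop its index. Put
$$c_r=\big\lceil\max_a(\xi_a-p_{r,a}/\sigma)\big\rceil,\qquad v_a=\min_r(p_{r,a}/\sigma+c_r).$$
Then $\xi_a\le v_a$ for all $a$. If $a\in S(q_r)$, then
$$\xi_a-p_{r,a}/\sigma\ge\max_{a'}(\xi_{a'}-p_{r,a'}/\sigma)-5\ge c_r-6,$$
so $\xi_a\ge v_a-6$.

When $\xi\in[0,\ell]^n$, each $c_r$ has at most $\ell+2$ possible values for a given $p_r$. Thus $v$ lies in a deterministic set whose log-cardinality is at most
$$5\ell m+(W+1)\log(\ell+2)=O(N^2\ell^6/\epsilon^2).$$

**A fixed threshold vector.** Fix $v$. Let $\pi_a=\Pr(\xi_a>v_a)$ and $\gamma=(1-e^{-6})^{-1}$. The exponential law gives $\Pr(v_a-6\le\xi_a\le v_a)\le(e^6-1)\pi_a$. Hence
$$\mathbb E\Big[\mathbf 1\{\xi_a\le v_a\}\,\gamma^{\mathbf 1\{\xi_a\ge v_a-6\}}\Big]\le1-\pi_a+(\gamma-1)(e^6-1)\pi_a=1 .$$
Multiply over $a$ and apply Markov's inequality. The probability that $\xi\le v$ while more than $k_0$ coordinates satisfy $\xi_a\ge v_a-6$ is at most $\gamma^{-k_0}$. For $C$ large enough, a union bound over threshold vectors and players proves the lemma. ∎

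### C.2 Proof of Theorem 3

Define
$$\mathrm{gap}_F(z)=\max_i\max_{g\in\Delta}\langle F_i(z),z_i-g\rangle.$$
Monotonicity makes each $f_i$ convex in $z_i$, so a profile with gap at most $\epsilon$ is an $\epsilon$-NE. We prove a version of the theorem with time-varying feedback, which Appendix D also needs.

**Proposition 2.** *Let $\Phi$ and $F$ be as in Theorem 3, and let $T_0\in[0,e^{7\ell}]$ be an integer. Suppose the feedback at the played profile $z_t$ is $q_t=F^t(z_t)$. Assume that the operators $F^t$ are deterministic, that each satisfies (4), and that*
$$\sup_z\|F^t(z)-F(z)\|_\infty\le\rho_t:=e^{-\eta(t-T_0)/8}.$$
*Then, with probability at least $1-\delta$:*

1. *For $t\ge1$, each player's parameters (in Euclidean norm) and played policy (in $\ell_1$) are within $e^{-\ell}e^{-\eta(t-T_0-T)/8}$ of their limits.*
2. *The limit profile $z^\star$ has $\mathrm{gap}_F(z^\star)\le\epsilon/2$, and $\mathrm{gap}_{F^t}(z_t)\le\epsilon$ for $t\ge T_0+T$.*
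3. *All $\theta_t$ and $\bar\theta_t$ have norm at most $315\ell\sqrt k$.*

Theorem 3 is the case $F^t=F$ and $T_0=0$.

*Proof.* Define $u_t,\bar u_t,b_t$ by (1), using the feedback that Algorithm 1 actually observes. By induction, each player has $\mu(\theta_t)=\Phi u_t$ and $\mu(\bar\theta_t)=\Phi\bar u_t$. In particular, $z_t=P(\bar u_t)$. Set $F^0\equiv0$, $q_0=0$ and $\bar u_0=u_0$. By (1), the sequence $(\bar u_t)$ is slow.

**Step 1: concentration.** Let $I_t=\{\max(0,t-W),\dots,t\}$ and $S_{i,t}=\bigcup_{r\in I_t}S_i(q_r)$.

Each of $u_t,\bar u_t,\bar u_{t+1}$, and $u_{t-1}$ when $t\ge1$, is a convex combination of $b_0,\dots,b_t$. The indices outside $I_t$ have total weight at most $(1-\eta)^W\le\lambda/2$. So player $i$'s components of all these profiles are concentrated on $S_{i,t}$.

Apply Lemma 4 to $(F^r)_{r\in I_t}$ for each $t\le T_0+T+W$, and also to $W+1$ copies of $F$. These are at most $e^{8\ell}$ sequences. All the conclusions hold, and all bias entries are at most $\ell$, except with probability $e^{-2\ell}+Nne^{-\ell}\le\delta$. We work on this event.

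We claim that $|S_{i,t}|\le k$ for all $i$ and $t$. Suppose this holds at all times before $t$. For $1\le r\le t$, the components of $\bar u_r$ are concentrated on the sets $S_{i,r-1}$. Lemma 3 therefore gives
$$\|q_r-F^r(\bar u_r)\|_\infty\le2N\kappa\le\sigma/2,$$
and the same bound is trivial for $r=0$. If $t>T_0+T+W$, then also $\|q_r-F(\bar u_r)\|_\infty\le\sigma/2+e^{-27\ell}\le\sigma$ for all $r\in I_t$. In either case, Lemma 4 gives $|S_{i,t}|\le\min\{n,k_0\}\le k$. This proves the claim, and conclusion 3 follows from Lemma 3.

**Step 2: the Lyapunov function.** Let $G=F\circ P$. Suppose that, for each player, the components of $u$ and $u'$ are concentrated on a common set of size at most $k$. By (2), $P(u)-P(u')$ differs from $u-u'$ by at most $\kappa\sqrt N\,\mathsf D(u,u')$ in $\ell_1$. Hence
$$\|G(u)-G(u')\|_\infty\le2\|u-u'\|_1+2\kappa\sqrt N\,\mathsf D(u,u')\le6\sqrt N\,\mathsf D(u,u').\tag{6}$$
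Monotonicity of $F$ at $P(u)$ and $P(u')$ then gives
$$\langle G(u)-G(u'),u-u'\rangle\ge-6N\kappa\,\mathsf D(u,u')^2.\tag{7}$$
By Step 1, both inequalities apply to any two of $u_t,u_{t+1},\bar u_{t+1}$.

Let $R(u)=-\sum_i\big(\tau\mathcal H(u_i)+\sigma\langle\xi_i,u_i\rangle\big)$, which is convex. By the definition of $B$, for all $q,u,u'$,
$$\langle q,u-u'\rangle+R(u)-R(u')=\tau\big[\mathrm{KL}(u\|B(q))-\mathrm{KL}(u'\|B(q))\big].\tag{8}$$
Put $G_t=G(u_t)$ and
$$V_t=\mathrm{KL}(u_t\|B(G_t)),\qquad X_t=\mathrm{KL}(b_{t+1}\|B(G_t)),\qquad Y_t=\mathrm{KL}(b_t\|B(G_t)).$$
Using (8), then convexity of $R$, then (8) again,
$$\begin{aligned}
\tau(V_{t+1}-Y_{t+1})&=\langle G_{t+1},u_{t+1}-b_{t+1}\rangle+R(u_{t+1})-R(b_{t+1})\\
&\le(1-\eta)\big[\langle G_{t+1},u_t-b_{t+1}\rangle+R(u_t)-R(b_{t+1})\big]\\
&=(1-\eta)\tau(V_t-X_t)-\tfrac{1-\eta}\eta\langle G_{t+1}-G_t,u_{t+1}-u_t\rangle .
\end{aligned}$$
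Convexity of $\mathsf D^2$ and the triangle inequality give
$$\mathsf D(u_{t+1},u_t)^2\le\eta\,\mathsf D(b_{t+1},u_t)^2\le2\eta(V_t+X_t).$$
Apply (7), and note that $12N\kappa/\tau\le0.3\eta$. We obtain
$$V_{t+1}\le(1-\eta/2)V_t-\tfrac12X_t+Y_{t+1}.\tag{9}$$

Next, $u_{t+1}-\bar u_{t+1}=\eta(b_{t+1}-b_t)$ and $\mathsf D(u_{t+1},\bar u_{t+1})\le\mathsf D(b_{t+1},b_t)$. Since $\|q_{t+1}-G(\bar u_{t+1})\|_\infty\le\rho_{t+1}$, the first inequality in (6) gives
$$\|q_{t+1}-G_{t+1}\|_\infty\le6\eta\sqrt N\,\mathsf D(b_{t+1},b_t)+\rho_{t+1}.$$
The KL divergence between two softmax distributions is at most half the squared $\ell_\infty$ distance between their logits. Also $\mathsf D(b_{t+1},b_t)^2\le2(X_t+Y_t)$. Therefore
$$Y_{t+1}\le\frac N{\tau^2}\big[72N\eta^2(X_t+Y_t)+\rho_{t+1}^2\big]\le\tfrac18(X_t+Y_t)+\frac{N\rho_{t+1}^2}{\tau^2}.\tag{10}$$
With $\mathcal L_t=V_t+Y_t$, inequalities (9) and (10) give
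$$\mathcal L_{t+1}+\tfrac14X_t\le(1-\eta/2)\mathcal L_t+2N\rho_{t+1}^2/\tau^2 .$$

We have $\mathcal L_0\le N^3/\tau^2\le e^{7\ell}$, $\ 2N/\tau^2\le e^{6\ell}$, and $(1-\eta/2)e^{\eta/4}\le1-\eta/8$. Induction now yields
$$\mathcal L_t\le e^{10\ell}\rho_t^2,\qquad X_t\le4e^{10\ell}\rho_t^2.\tag{11}$$

**Step 3: the limit.** By (11), $\mathsf D(b_{t+1},u_t)\le3e^{5\ell}\rho_t$ and $\mathsf D(b_t,u_t)\le2e^{5\ell}\rho_t$. In particular,
$$\|u_{t+1}-u_t\|_1\le6\eta\sqrt Ne^{5\ell}\rho_t.$$
Since $\sum_{r\ge t}\rho_r\le16\rho_t/\eta$, the sequence $u_t$ has a limit $u^\star$. Each of $u_t,b_t,\bar u_t$ is within $101\sqrt Ne^{5\ell}\rho_t\le e^{6\ell}\rho_t$ of $u^\star$ in $\ell_1$.

For each player, let $\theta^\star=\mu^{-1}(\Phi u^\star)$. Since $\mu^{-1}$ is $(1/\lambda)$-Lipschitz and $\|\phi_a\|\le1$, both $\theta_t$ and $\bar\theta_t$ are within $e^{26\ell}\rho_t$ of $\theta^\star$. Moreover, $\|g_\theta-g_{\theta'}\|_1\le\|\theta-\theta'\|$ and $\eta T/8\ge27\ell$. This proves conclusion 1.

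Passing to the limit gives
$$z^\star=P(u^\star),\qquad u^\star=B(F(z^\star)),\qquad\|z_i^\star-u_i^\star\|_1\le\kappa.$$
A soft response is optimal up to the ranges of its entropy and bias terms. Hence
$$\mathrm{gap}_F(z^\star)\le\tau\log n+\sigma\ell+N\kappa\le\epsilon/2 .$$
For $t\ge T_0+T$, each played policy is within $e^{-\ell}$ of its limit. Thus
$$\mathrm{gap}_{F^t}(z_t)\le\epsilon/2+2\rho_t+5Ne^{-\ell}\le\epsilon.$$
This proves conclusion 2. ∎

### C.3 Proof of Corollary 1

Apply Lemma 4 to the one-term sequences $(F)$ and $(0)$. With probability at least $1-\delta$, all bias entries are at most $\ell$, and the sets $S_i(0)$ and $S_i(F(z))$ have size at most $k_0$ for *every* profile $z$. Hence $|S_{i,t}|\le\min\{n,(W+1)k_0\}\le k$ along every trajectory.

Define $u_t,\bar u_t,b_t$ by (1) as before. For each player, let $x=\mu(\theta_0)-\Phi b_0$. Then
$$\mu(\theta_t)=\Phi u_t+(1-\eta)^tx,\qquad\mu(\bar\theta_t)=\Phi\bar u_t+(1-\eta)^tx .$$
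It follows that
$$\|q_t-G(\bar u_t)\|_\infty\le2N\lambda^{-1}(1-\eta)^t\max_i\|x_i\|\le\rho_t$$
for a sufficiently large $T_0$. Steps 2 and 3 need only this bound, concentration, and the bound on the biases. They do not use the upper bound on $T_0$. So the parameters converge geometrically to $\mu^{-1}(\Phi u^\star)$, where $u^\star=B(G(u^\star))$, and the limit policies form an $\epsilon$-NE.

Finally, let $u$ and $u'$ be two such fixed points. For each player, their components are concentrated on a common set of size at most $\min\{n,2k_0\}\le k$. By (8) and (7),
$$2\tau\,\mathsf D(u,u')^2\le-\langle G(u)-G(u'),u-u'\rangle\le6N\kappa\,\mathsf D(u,u')^2 .$$
Since $6N\kappa<2\tau$, we conclude that $u=u'$. ∎

## Appendix D: Missing Proofs in §6

### D.1 Proof of Theorem 4

Let $\pi_t$ be the pair played in round $t$. We use backward induction on $j$, applying Proposition 2 at each state of step $j$ with $T_0=(H-j)T\le e^{6\ell}$.

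The matrix $Q_j^{\pi_t}(s)$ depends only on the policies at steps after $j$. Those policies depend only on the biases at steps after $j$. Condition on these biases, and assume that the conclusions of Proposition 2 hold at all later steps. The feedback at $(j,s)$ then comes from the deterministic zero-sum games $Q_j^{\pi_t}(s)/H$, each of which satisfies (4).

Let $Q_j^\star(s)$ be the action-value matrix of the limit policies at the later steps. Replace those policies one player and one step at a time. Each replacement changes an action value by at most $H$ times the largest $\ell_1$ change over states. Therefore
$$\frac1H\max_{a,b}\big|Q_j^{\pi_t}(s)-Q_j^\star(s)\big|_{a,b}\le2He^{-\ell}e^{-\eta(t-(H-j)T)/8}\le\rho_t .$$
So Proposition 2 applies at $(j,s)$. A union bound over all $(j,s)$ gives the stated parameter convergence with probability at least $1-\delta$.

For $t\ge HT$, and in the limit, every stage game $Q_j^\pi(s)$ has gap at most $H\cdot\epsilon/H^2$ at the policies of $\pi=(g,h)$. For any deviation $g'$, the performance difference identity gives
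$$V^{g,h}-V^{g',h}=\mathbb E^{g',h}\sum_j\big\langle Q_j^\pi(s_j)h_j(\cdot|s_j),\ g_j(\cdot|s_j)-g'_j(\cdot|s_j)\big\rangle\le\epsilon$$
from any starting step and state. Player 2 is treated in the same way. ∎

### D.2 Proof of Proposition 1

Alon, Frankl and Rödl [23] showed that there is a sign matrix $E\in\{\pm1\}^{n\times n}$ such that every real matrix with sign pattern $E$ has rank at least $cn$.

Choose $n$ words of length $O(\log n)$ over eight letters, any two of which agree in at most a quarter of their positions. Random words have this property with positive probability, by Hoeffding's inequality. Their normalized one-hot encodings are unit vectors $w_1,\dots,w_n$ with $0\le w_b\cdot w_j\le1/4$ for $b\ne j$.

Define game $j$ as follows. At state $s$ and against action $b$, player 1's first action costs $\mathbf 1\{E_{sb}=1\}\,w_b\cdot w_j$. Its second action costs $5/8$. These costs lie in $[0,1]$ and are linear in $(w_j,1)$, with features that do not depend on $j$.

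Let $p$ be the probability of the first action at state $s$.

- If $E_{sj}=1$, player 1's worst-case cost exceeds the value by $3p/8$.
- If $E_{sj}=-1$, it exceeds the value by at least $3(1-p)/8$.

In a $\frac1{12}$-NE, this excess is at most $1/6$. So $p\le4/9$ in the first case, and $p\ge5/9$ in the second. If $\theta_j$ represents such a policy for game $j$, the matrix with entries $(\phi(s,2)-\phi(s,1))\cdot\theta_j$ has sign pattern $E$. Its rank is at most the dimension of $\phi$, which is therefore at least $cn$. ∎
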